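# Shortest disturbances and semidefinite cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gramians of a stable discrete-time LTI system fill a semidefinite cone, up to closure. This paper asks how many steps a complex-valued trajectory needs, from rest to rest, to have a given point $V$ of that cone as its exact gramian. For every $V$ with nonzero state block, a convex program determines the answer within a factor $O(\log^4 2m)$, where $m$ is the number of inputs. The factor does not depend on the number of states, on the dynamics, or on $V$. If there is one input, or if $V$ may be accumulated over several experiments, a semidefinite program of the same size as $V$ determines the answer within a factor $450$. As consequences we estimate the least order of a moving-average covariance extension, and the size of the smallest nilpotent Jordan block having a given contraction as a compression.

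## I. Introduction

Many questions in robust control depend on a disturbance only through the gramian of the state and the input. You, Gattami and Doyle [1] showed that the closure of the set of gramians is a semidefinite cone, which turns robustness analysis into a primal semidefinite program (SDP). Georgiou [2] had treated the stochastic counterpart. The construction in [1] splits a point of the cone into sinusoids and plays them one after another. It is approximate, and its length grows as the error shrinks. This leaves a basic question: *how long is the shortest disturbance that produces a given gramian exactly?*

The closest earlier work concerns scalar shift registers, whose gramians are Toeplitz matrices. Steinhardt and Makhoul [3], [4] studied which correlations a finite sequence can match. For a fixed length $N$ this is a linear matrix inequality (LMI) whose size grows with $N$ [5]. The periodic analogue is circulant covariance extension [6]. With several inputs, the gramians of a fixed length no longer form a convex set. Shortest experiments are known for identifying a system [7], but that is a condition on ranks and does not prescribe the gramian. To our knowledge, no two-sided estimate of the shortest length that is uniform in the system and the gramian was available, even for one input.

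This paper gives two such estimates. When several experiments are allowed, the length is comparable to a settling time computed by one small SDP. A single experiment can need $m$ times longer. Its length is governed by the least possible peak of a normalized spectral density, within a factor polylogarithmic in $m$. The proof for a single experiment is not constructive. It uses the solution of the Kadison–Singer problem [8], [9] and a theorem of Idel and Wolf on unitary matrices [10].

### A. Notation

All vectors and matrices are complex. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $V^\dagger$ is the pseudoinverse. Integrals over the unit circle $\mathbb T$, and the length $|J|$ of a half-open arc $J$, refer to arc length normalized to total mass one. An *$N$-grid* is a set $\{z:z^N=\omega\}$ with $\omega\in\mathbb T$. The constants $C,C_1,\dots$ and those in $O(\cdot)$ are universal.

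## II. The duration of a gramian

Consider $x_{k+1}=Ax_k+Bw_k$ with $n$ states, $m$ inputs and $A$ Schur stable. Put
$$v_k=\begin{bmatrix}x_k\\ w_k\end{bmatrix},\qquad E=\begin{bmatrix}I&0\end{bmatrix},\qquad F=\begin{bmatrix}A&B\end{bmatrix}.$$
A *trajectory* is a sequence with $Ev_{k+1}=Fv_k$ for all $k\in\mathbb Z$. It has *duration* $N$ if it vanishes outside $0\le k<N$. In particular $x_0=x_N=0$, so the time needed to return to rest is counted. Its gramian $\Lambda(\mathbf v)=\sum_k v_kv_k^*$ lies in the cone of [1],
$$\mathcal C=\{V\succeq0: EVE^*=FVF^*\}.$$

Throughout, $V\in\mathcal C$ has state block $X=EVE^*\neq0$. Let $N(V)$ be the least duration of a trajectory with gramian $V$. Let $N_c(V)$ be the least $N$ such that $V$ is a finite sum of gramians of duration $N$. A minimum over an empty set is $+\infty$.

We compare these numbers with two convex programs. The first is the SDP
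$$\tau(V)=\min\{t:\ 0\preceq H\preceq tV,\ \ EHE^*-FHF^*=X\}.\tag{1}$$
For the second, let $\mathcal E_z=\ker(zE-F)$ for $z\in\mathbb T$. This $m$-dimensional space consists of the amplitudes $a$ for which $z^ka$ is a trajectory. A *density* of $V$ is a function $\Phi(z)\succeq0$ with range in $\mathcal E_z$ and $\int\Phi=V$. Define
$$\kappa(V)=\min_{\Phi\text{ a density of }V}\ \operatorname*{ess\,sup}_{z\in\mathbb T}\ \mathbf{Tr}\big(V^\dagger\Phi(z)\big).\tag{2}$$
A finite minimum is attained, by weak-$*$ compactness. The trace in (2) is the dispersion function of optimal experiment design [11], weighted by the power placed at $z$.

**Normalization.** Write $V=GG^*$, where $G$ has $r=\operatorname{rank}V$ columns. Every trajectory, density and matrix $H$ in these definitions has its range in that of $G$. We may therefore replace $E,F$ by $X^{-1/2}EG$ and $X^{-1/2}FG$, viewed as maps from $\mathbb C^r$ to the range of $X$. The four quantities are unchanged. In the proofs we may thus assume
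$$V=I_r,\qquad EE^*=FF^*=I,\qquad \dim\mathcal E_z\le m,\tag{3}$$
and $\mathcal C$ then denotes the cone of the new pair.

The lower bounds are elementary.

**Proposition 1:** *We have $\tau\le N_c-1$, $\ 1\le\tau\le\kappa\le N(V)$, and $r\le\kappa$.*

*Proof:* Collect several trajectories of duration $N$ as the columns of matrices $Z_k$, with $\sum Z_kZ_k^*=I$. Summation by parts shows that $H=\sum kZ_kZ_k^*$ is feasible in (1) with $t=N-1$.

Let $\hat Z(z)=\sum Z_kz^{-k}$. Then $(zE-F)\hat Z=0$, and $\|\hat Z(z)\|^2\le N$ because $[Z_0\cdots Z_{N-1}]$ has norm one. Hence
$$\Psi=\hat Z\hat Z^*\ \text{ is a density of degree less than }N,\qquad \Psi\preceq NI.\tag{4}$$
For a single trajectory $\Psi$ has rank at most one, so $\kappa\le N(V)$.

For any density $\Phi\preceq tI$, the coefficients $K_l=\int z^l\Phi$ satisfy
$$K_0=I,\qquad EK_{l+1}=FK_l,\qquad \sum_{l\in\mathbb Z} K_lK_l^*=\int\Phi^2\preceq tI.\tag{5}$$
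So $H=\sum_{l\ge0}K_lK_l^*$ is feasible in (1), and $\tau\le\kappa$. Finally, $I\preceq EHE^*\preceq tI$ for every feasible pair in (1), and $r=\int\mathbf{Tr}\,\Phi$ for every density. ∎

Are these bounds of the right order? For several experiments the first one is. The three theorems of this section are proved in the appendix.

**Theorem 1:** *For every $V\in\mathcal C$ with $X\ne0$,*
$$\tau(V)\le N_c(V)\le450\,\tau(V),\qquad N_c(V)\le N(V)\le m\,N_c(V).$$

In particular, the four quantities are finite together, exactly when (1) is feasible. This includes every $V\succ0$, since $H=\operatorname{diag}(\sum_kA^kXA^{*k},0)$ satisfies the equality in (1).

For $m=1$, Theorem 1 answers our question within a constant. For larger $m$, the factor $m$ may or may not be present, and $\tau$ cannot tell which.

**Example 1:** Let $A=0$, $B=I_m$, $0<\delta\le1$, and
$$V=\begin{bmatrix}I&D\cos\delta\\ D^*\cos\delta&I\end{bmatrix}$$
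with $D$ diagonal and unitary. Program (1) decouples into channels. In each normalized channel $E^*E-F^*F$ has eigenvalues $\pm\sin\delta$, so $\tau=1/\sin\delta$ for every $D$.

First take $D=I$. The input channels of a trajectory with gramian $V$ are $m$ orthonormal vectors in $\mathbb C^{N-1}$. The real part of the shift has eigenvalues $\cos(l\pi/N)$, and its compression to their span is $I\cos\delta$. By interlacing, $N(V)\ge m\pi/\delta\ge 2m\tau$.

Now let $D$ list the $m$th roots of unity. Give channel $l$ a uniform spectrum on the arc centered at $\bar D_{ll}$ whose half-angle $a\in[\delta,2\delta]$ solves $(\sin a)/a=\cos\delta$. Each channel contributes $O(1/\delta)$ to the trace in (2), and $O(1+m\delta)$ arcs overlap at any point. Thus $\kappa=O(m+1/\delta)$.

In the first case the channels compete for one frequency band. Our main result says that such competition, as measured by (2), accounts for the duration in every system.

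**Theorem 2:** *For every $V\in\mathcal C$ with $X\neq0$,*
$$\kappa(V)\le N(V)\le C\log^4(2m)\,\kappa(V).$$

For $\delta=1/m$, the two gramians of Example 1 have the same eigenvalues and the same $\tau$. The first needs at least $\pi m^2$ steps, and the second needs $O(m\log^42m)$.

Theorem 2 also gives a finite test. The existence of a trigonometric polynomial density of degree less than $N$ with $\mathbf{Tr}(V^\dagger\Phi)\le N$ is an SDP. If it is infeasible, then $N(V)>N$ by (4). If it is feasible, then $N(V)\le CN\log^4(2m)$.

The logarithm disappears when a relative error is allowed.

**Theorem 3:** *Let $V\in\mathcal C$, $X\neq0$, $\kappa(V)<\infty$ and $0<\varepsilon<1$. Some trajectory of duration at most $C\kappa(V)/\varepsilon^2$ satisfies*
$$(1-\varepsilon)V\preceq\Lambda(\mathbf v)\preceq(1+\varepsilon)V.$$

## III. Robustness analysis and the KYP inequality

The objective and constraints of the extended $\mathcal H_\infty$ program in [1] depend only on the gramian. So each feasible $V$ with $X\ne0$ and $\kappa(V)<\infty$ yields an admissible disturbance of duration $O(\kappa(V)\log^42m)$ with exactly the same objective value. An optimal $V$ can have $\kappa(V)=\infty$, as a single sinusoid does.

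SDP duality expresses $\tau$ through the Kalman–Yakubovich–Popov (KYP) inequality.

**Proposition 2:** *If $V\in\mathcal C$ and $V\succ0$, then $\tau(V)$ is the maximum of $\mathbf{Tr}(PX)$ over Hermitian $P$ and $Q\succeq0$ with*
$$\mathbf{Tr}(QV)=1,\qquad \begin{bmatrix}A^*PA-P&A^*PB\\B^*PA&B^*PB\end{bmatrix}+Q\succeq0 .$$

*Proof:* This is the dual of (1), with multiplier $Q$ for $H\preceq tV$ and $P$ for the equality. The point $H=V+\operatorname{diag}(\sum_kA^kXA^{*k},0)$ is strictly feasible for large $t$, so strong duality holds and the dual optimum is attained. ∎

Thus $\tau$ is a settling time. It compares the cost of regulating a state of covariance $X$ with the cost of one step at covariance $V$, for the least favorable weight $Q$.

## IV. Covariance extension and Jordan blocks

### A. Moving-average extension

For the shift register $v_k=(w_{k-n},\dots,w_k)^T$, the cone $\mathcal C$ consists of the positive semidefinite Toeplitz matrices. An input $w_0,\dots,w_q$ gives duration $q+n+1$, and $\mathcal E_z$ is spanned by $e(z)=(z^{-n},\dots,1)^T$. Proposition 1 and Theorem 1 give the following.

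**Corollary 1:** *Let $V\succ0$ be Toeplitz of size $n+1\ge2$, and let $q$ be the least order of a moving average with these covariances. Then*
$$\tau(V)\le\kappa(V)\le q+n+1\le450\,\tau(V).$$
*Here $\kappa(V)$ is the least value of $\|f\cdot e^*V^{-1}e\|_\infty$ over scalar $f\ge0$ with $\int f\,ee^*=V$.*

The weight $e^*V^{-1}e$ is the reciprocal of the Christoffel function of $V$.

### B. Compressions of a Jordan block

Let $\mathsf J_p$ be the nilpotent Jordan block of size $p$. Its matricial range consists of the compressions of finite direct sums of copies of $\mathsf J_p$. Arveson and Ando described this set for $p=2$, and the survey [12] reports no conjectured description for $p>2$. We can locate it within a constant factor in $p$.

**Corollary 2:** *Let $T$ be an $n\times n$ contraction and $V=\begin{bmatrix}I&T\\T^*&I\end{bmatrix}$, with $A=0$ and $B=I_n$. Let $p_c$ be the least size of a nilpotent Jordan block whose matricial range contains $T$. Let $p$ be the least size of one that has $T$ as a compression. Then*
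$$\tau(V)\le p_c\le450\,\tau(V),\qquad \kappa(V)\le p+1\le C\log^4(2n)\,\kappa(V).$$

*Proof:* A trajectory of duration $N$ is given by $Z=[w_0\cdots w_{N-2}]$. Its gramian is $V$ exactly when $ZZ^*=I$ and $Z\mathsf J_{N-1}Z^*=T$. Hence $p=N(V)-1$, and likewise $p_c=N_c(V)-1$. ∎

## V. Conclusion

The shortest trajectory with a prescribed gramian is the solution of a nonconvex problem. The convex program (2) determines its duration within a factor $O(\log^42m)$. For one input or several experiments, the SDP (1) does so within a constant. We do not know whether the logarithm in Theorem 2 can be removed, or whether a trajectory meeting that bound can be computed efficiently.

## VI. Appendix: Proofs of the theorems

We assume (3). We also assume $\tau<\infty$, since otherwise all four quantities are infinite by Proposition 1.

### A. Preliminaries from linear algebra

We use four known results.

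**(F1)** (Rantzer [13].) If $S_1,S_2$ have the same size and $S_1S_1^*=S_2S_2^*$, then $S_1=S_2U$ for a unitary $U$.

**(F2)** (Idel and Wolf [10, Lemma 1 and Theorem 2], based on work of Biran, Entov and Polterovich and of Cho.) For every unitary matrix $U$ there is a vector $\xi$ such that all entries of $\xi$ and of $U\xi$ have modulus one.

**(F3)** (Bownik [9, Theorem 1.5], extending [8].) Let finitely many matrices $T_i\succeq0$ satisfy $\sum T_i\preceq I$ and $\mathbf{Tr}\,T_i\le\epsilon$. For any partition of the indices into pairs, one can select one index from each pair so that
$$\Big\|\sum_{\text{selected}}T_i-\tfrac12\sum_i T_i\Big\|\le2\sqrt\epsilon+\epsilon.$$

**(F4)** (Matrix Fejér–Riesz theorem [14, Theorem 1].) A positive semidefinite trigonometric matrix polynomial of degree less than $N$ and rank at most $m$ equals $\hat Z\hat Z^*$, where $\hat Z=\sum_{k=0}^{N-1}Z_kz^{-k}$ has at most $m$ columns.

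Let $V'\in\mathcal C$. Apply (F1) to $FV'^{1/2}$ and $EV'^{1/2}$, and diagonalize the unitary. This gives the rank one decomposition used in [1]:
$$V'=YY^*,\qquad EYD=FY,\qquad D=\operatorname{diag}(\zeta_1,\dots,\zeta_r),\quad\zeta_i\in\mathbb T,\tag{6}$$
with $Y$ square. Column $i$ of $Y$ lies in $\mathcal E_{\zeta_i}$.

The next lemma uses the repeated halving of Nitzan, Olevskii and Ulanovskii [15], in the selector form of [9].

**Lemma 1:** *Let finitely many $r\times r$ matrices $\Phi_z\succeq0$ satisfy $\sum\Phi_z\preceq2I$ and $\mathbf{Tr}\,\Phi_z\le\epsilon\le1/2000$. There are vectors $a_z$ in the range of $\Phi_z$ with $\|a_z\|^2\le\epsilon$ and*
$$\Big\|\sum a_za_z^*-\sum\Phi_z\Big\|\le44\sqrt\epsilon.$$

*Proof:* Take $2^q\ge r$. If $\Phi_z$ has orthonormal eigenvectors $e_l$ and eigenvalues $\lambda_l$, set
$$a_{z,j}=\sum_{l=1}^r e^{2\pi\mathrm i jl/2^q}\sqrt{\lambda_l}\,e_l,\qquad j=1,\dots,2^q.$$
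These vectors have squared norm $\mathbf{Tr}\,\Phi_z$, and their outer products average to $\Phi_z$.

Suppose $2^p$ vectors remain for each $z$, and let $\Theta_p$ be $2^{-p}$ times the sum of all remaining outer products. If $\Theta_p\preceq3I$, pair the vectors belonging to each $z$ and apply (F3) to the matrices $2^{-p}aa^*/3$. This gives $\|\Theta_{p-1}-\Theta_p\|\le18\sqrt{2^{-p}\epsilon}$. These errors sum to at most $44\sqrt\epsilon<1$. So the bound $\Theta_p\preceq3I$ persists from $p=q$ down to $p=0$. ∎

### B. Technical lemmas

We first move sinusoids to a nearby grid. For a point $z$ of an $N$-grid, let $J_z$ be the arc of length $1/N$ centered at $z$.

**Lemma 2:** *Let $N\ge220\tau$ and $\gamma=\pi\sqrt{\tau/N}\,(1+2\pi\tau/N)$, so that $\gamma<0.22$. Let $\mu$ be a positive semidefinite matrix measure on $\mathbb T$ with $(\zeta E-F)\,d\mu(\zeta)=0$ and $\mu(\mathbb T)\preceq I$. On every $N$-grid there are $\Phi_z\succeq0$, with range in $\mathcal E_z$, such that*
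$$\Big\|\sum\Phi_z-\mu(\mathbb T)\Big\|\le2\gamma+\gamma^2,\qquad \mathbf{Tr}\,\Phi_z\le2\,\mathbf{Tr}\,\mu(J_z).$$

*Proof:* Let $H$ be optimal in (1), and put
$$X_1=EHE^*,\qquad G=HE^*X_1^{-1},\qquad A_1=FG.$$
Then $I\preceq X_1\preceq\tau I$, $EG=I$ and $GX_1G^*\preceq H$. Hence $A_1X_1A_1^*\preceq X_1-I$, so $A_1$ is stable and $\sum_k A_1^kA_1^{*k}\preceq X_1$. The function $R(z)=G(z-A_1)^{-1}$ therefore satisfies
$$(zE-F)R(z)=I,\qquad \int RR^*\preceq GX_1G^*\preceq\tau I.$$

For $z\in\mathbb T$ and $f=(z-A_1)^*y$,
$$\|y\|^2\le y^*X_1y-(\bar zy-f)^*X_1(\bar zy-f)\le2\tau\|f\|\|y\|.$$
Thus $\|(z-A_1)^{-1}\|\le2\tau$. Now use the identity $R(z)=R(\zeta)\big(I+(\zeta-z)(z-A_1)^{-1}\big)$ and average over $\zeta\in J_z$, where $|\zeta-z|\le\pi/N$. This gives
$$\sum_zR(z)R(z)^*\preceq N\tau(1+2\pi\tau/N)^2I.$$

For $\zeta\in J_z$ let $T_\zeta=(z-\zeta)R(z)E$. The last bound gives $\|T_\zeta\|\le\gamma$ and $\int T_\zeta\,d\mu\,T_\zeta^*\preceq\gamma^2I$. Set
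$$\Phi_z=\int_{J_z}(I-T_\zeta)\,d\mu\,(I-T_\zeta)^*.$$
Its range lies in $\mathcal E_z$, because $(zE-F)(I-T_\zeta)=\zeta E-F$. The two estimates follow from the Cauchy–Schwarz inequality and $(1+\gamma)^2<2$. ∎

The next lemma turns periodic signals into trajectories of finite duration, with no error. A periodic and an antiperiodic signal are arranged to cancel in the state at time zero.

**Lemma 3:** *Suppose $Y_\pm$ are $r\times p$ matrices and $D_\pm$ are diagonal, with*
$$Y_\pm Y_\pm^*=I,\qquad EY_\pm D_\pm=FY_\pm,\qquad D_\pm^N=\pm I.$$
*Then $N_c\le2N$. If moreover each of $D_\pm$ has distinct diagonal entries, then $N(V)\le2N$.*

*Proof:* By (F1), $EY_+=EY_-U$ for a unitary $U$. The matrices
$$Z_k=Y_+D_+^k-Y_-D_-^kU$$
satisfy $EZ_{k+1}=FZ_k$ and $EZ_0=EZ_{2N}=0$. So their restriction to $0\le k<2N$ is a collection of trajectories of duration $2N$. Since $Z_{k+N}=Y_+D_+^k+Y_-D_-^kU$, we have $Z_kZ_k^*+Z_{k+N}Z_{k+N}^*=4I$. The total gramian is $4NI$, and rescaling proves the first claim.

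For the second, take $\xi$ from (F2). Then $Z_k\xi$ is a sum of sinusoids whose frequencies are distinct $2N$th roots of unity. Their amplitudes are the columns of $Y_\pm$ times numbers of modulus one. By orthogonality, the gramian over $0\le k<2N$ is $2N(Y_+Y_+^*+Y_-Y_-^*)=4NI$. ∎

A small error in the dynamics can be removed without changing the gramian or the frequencies.

**Lemma 4:** *Let $D=\operatorname{diag}(z_1,\dots,z_N)$ list an $N$-grid, with $N\ge2$. Suppose $YY^*=I$, the columns of $Y$ have squared norm at most $1/5$, and*
$$\|EYD-FY\|\le\delta:=\frac1{250N}.$$
*Then some $Y'$ of the same size satisfies $Y'Y'^*=I$ and $EY'D=FY'$.*

*Proof:* Put $S_1=EYD$, $S_2=FY$ and $P_i=S_i^*S_i$. Since $S_iS_i^*=I$, the $P_i$ are projections. The matrix $S_1^*S_2+(I-P_1)(I-P_2)$ is within $3\delta$ of $I$. It maps the range of $P_2$ isometrically onto that of $P_1$, and maps $\ker P_2$ into $\ker P_1$. Its unitary polar factor $W$ therefore satisfies $\|W-I\|\le6\delta$ and $S_1W=S_2$.

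Let $Q=I-Y^*E^*EY$, a projection with $EYQ=0$. For $d\in[-t,t]^N$, where $t=20\delta$, define
$$U(d)=\exp\big(\mathrm i\,Q\operatorname{diag}(d)Q\big)\,DW.$$
This is unitary, $EYU(d)=FY$, and $\|U(d)-D\|\le\beta:=26\delta\le1/N$. We shall choose $d$ so that $U(d)$ has the spectrum of $D$.

The $z_j$ are at least $4/N$ apart. So $U(d)$ has exactly one eigenvalue $\lambda_j(d)$ within $\beta$ of $z_j$, and it depends continuously on $d$. A Schur complement gives
$$|\lambda_j-U_{jj}|\le\frac{\beta^2}{4/N-2\beta}\le\frac{N\beta^2}2.$$
Expanding the exponential gives
$$\Big|U_{jj}/z_j-1-\mathrm i\sum_l|Q_{jl}|^2d_l\Big|\le t^2/2+6\delta.$$
With $p_j=1-Q_{jj}\le1/5$, we have $\sum_{l\ne j}|Q_{jl}|^2=p_j(1-p_j)$. Hence $\big|\sum_l|Q_{jl}|^2d_l-d_j\big|\le3p_jt$.

It follows that $f_j(d)=\operatorname{Im}(\lambda_j(d)/z_j)$ satisfies
$$|d_j-f_j(d)|\le\tfrac35t+6\delta+t^2/2+N\beta^2/2\le t.$$
By Brouwer's theorem, $d\mapsto d-f(d)$ has a fixed point. There $\lambda_j=z_j$ for every $j$, so $U(d)=ODO^*$ with $O$ unitary. Take $Y'=YO$. ∎

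The remaining difficulty is that many frequencies in (6) may lie close together. The next lemma allows us to move a sinusoid across an arc $J$ at small cost, apart from a number of directions proportional to $\kappa|J|$.

For the next two lemmas assume $\kappa<\infty$, and fix an optimal density $\Phi$. For an arc $J$ with a marked point $z_J\in J$, put
$$s_J=(1+|J|)z_J,\qquad u_J(\zeta)=\frac{|J|}{|s_J-\zeta|},\qquad\Sigma_J=\int u_J^{4/3}\,\Phi .$$
We have $u_J\le\min(1,|J|/|z_J-\zeta|)$. Since $4/3>1$, there is a universal $C_1\ge1$ with
$$\Sigma_J\preceq I,\qquad\mathbf{Tr}\,\Sigma_J\le C_1\kappa|J|,\qquad\sum_J\Sigma_J\preceq C_1I.\tag{7}$$
The last sum is over any partition of $\mathbb T$ into equal arcs, with any marked points.

**Lemma 5:** *Let $0<\eta\le1/2$. There are a subspace $\mathcal G_J$ of the state space, of codimension at most $C_1\kappa|J|/\eta^4$, and a linear map $T_J:\mathcal G_J\to\mathbb C^r$ with*
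$$(z_JE-F)T_Jx=|J|\,x,\qquad T_JT_J^*\preceq4\eta^2\Sigma_J.$$

*Proof:* Drop the subscript $J$, and let $Q=\int u^{2/3}\Phi$. Expanding $\int(u^{2/3}-Q)\Phi(u^{2/3}-Q)\succeq0$ gives $Q^2\preceq\Sigma$. Hence $\mathbf{Tr}\big((EQE^*)^2\big)\le C_1\kappa|J|$. So the spectral subspace $\mathcal G_0$ of $EQE^*$ for the interval $[0,\eta^2]$ has codimension at most $C_1\kappa|J|/\eta^4$.

Define
$$G=\int\frac{|J|}{s-\zeta}\,\Phi(\zeta)E^*.$$
Since $(sE-F)\Phi(\zeta)=(s-\zeta)E\Phi(\zeta)$, we have $(sE-F)G=|J|I$. Equivalently,
$$(zE-F)G=|J|(I-zEG).$$
For $y\in\mathcal G_0$ and any $f$, the Cauchy–Schwarz inequality with $u=u^{2/3}u^{1/3}$ gives
$$|f^*Gy|^2\le(f^*\Sigma f)(y^*EQE^*y)\le\eta^2\|y\|^2f^*\Sigma f.$$
In particular $\|Gy\|\le\|y\|/2$. So $x=(I-zEG)y$ determines $y\in\mathcal G_0$, and $\|y\|\le2\|x\|$. Take $\mathcal G=(I-zEG)\mathcal G_0$ and $Tx=Gy$. ∎

We now apply this on several scales, passing the exceptional directions of each arc to its two halves. Set
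$$h=\lceil\log_2m\rceil+2,\qquad \eta^2=\frac{10^{-4}}{16\pi^2C_1h},\qquad\nu=\frac{C_1\kappa}{\eta^4}=O(\kappa h^2).$$

**Lemma 6:** *Let $V'\in\mathcal C$ satisfy $\frac14I\preceq V'\preceq I$, and let $\Omega$ be an $M$-grid with $M\ge4\nu$.*

*(i) There is an exact decomposition $V'=\sum_{z\in\Omega}a_za_z^*$ with $a_z\in\mathcal E_{\zeta(z)}$, where $\zeta(z)\in\mathbb T$ and $|\zeta(z)-z|\le8\pi m/\nu$.*

*(ii) There are $\Phi_z\succeq0$, $z\in\Omega$, with range in $\mathcal E_z$, such that*
$$\Big\|\sum\Phi_z-V'\Big\|\le\frac1{16},\qquad\mathbf{Tr}\,\Phi_z\le\frac{6\nu h}M.$$

*Proof:* Let $\ell_0$ be the power of $1/2$ with $1/2\le\nu\ell_0<1$, and let $\ell_1=\min(1,2^{h-1}\ell_0)$. Then $\ell_1\le4m/\nu$, and either $\ell_1=1$ or $\nu\ell_1\ge m$. Consider the dyadic arcs $J$ with $\ell_0\le|J|\le\ell_1$. They have at most $h$ different lengths, and each contains at least $M|J|/2$ points of $\Omega$. Mark a point $z_J\in J\cap\Omega$ in each.

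Decompose $V'$ as in (6). Let $\mathcal H_J\subset\mathbb C^r$ be the span of the coordinates with $\zeta_i\in J$. On $\mathcal H_J$ the map
$$S_J=\frac{(z_JE-F)Y}{|J|}=\frac{EY(z_J-D)}{|J|}$$
has norm at most $2\pi$. Let $\mathcal X_J$ be the orthogonal complement in $\mathcal H_J$ of $\{c\in\mathcal H_J:S_Jc\in\mathcal G_J\}$. By Lemma 5, $\dim\mathcal X_J\le\nu|J|$ and
$$Yc-T_JS_Jc\in\mathcal E_{z_J}\qquad\text{for }c\in\mathcal H_J\ominus\mathcal X_J.\tag{8}$$

The map in (8) is injective, because $\|Yc\|\ge\|c\|/2$ and $\|T_JS_Jc\|\le4\pi\eta\|c\|\le\|c\|/100$. Hence $\dim\mathcal H_J\le m+\nu|J|$. Using $r\le\kappa\le\nu$ in the case $\ell_1=1$, we obtain
$$\dim\mathcal H_J\le2\nu|J|\qquad\text{when }|J|=\ell_1.\tag{9}$$
So the columns of $Y$ with frequencies in such an arc can be assigned to distinct grid points of that arc. Assign the zero vector to the unused points. This proves (i), since $2\pi\ell_1\le8\pi m/\nu$.

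For (ii), define subspaces $\mathcal W_J^-\subset\mathcal W_J\subset\mathcal H_J$, starting from the shortest arcs.

- If $|J|=\ell_0$, let $\mathcal W_J^-=0$. Otherwise let $\mathcal W_J^-=\mathcal W_{J'}\oplus\mathcal W_{J''}$, where $J',J''$ are the halves of $J$.
- If $|J|=\ell_1$, let $\mathcal W_J=\mathcal H_J$. Otherwise let $\mathcal W_J$ be the sum of $\mathcal W_J^-$ and the orthogonal projection of $\mathcal X_{J^+}$ onto $\mathcal H_J$, where $J^+$ is the parent of $J$.

Let $P_J$ be the projection onto $\mathcal W_J\ominus\mathcal W_J^-$. These projections are mutually orthogonal and sum to $I$. Their ranks are at most $2\nu|J|$, by (9) and the bound on $\dim\mathcal X_{J^+}$.

We also have $\mathcal X_J\subset\mathcal W_J^-$. This holds by construction if $|J|>\ell_0$, and $\mathcal X_J=0$ if $|J|=\ell_0$ because $\nu\ell_0<1$. Thus (8) applies on the range of $P_J$.

Let $\Gamma=\sum_JT_JS_JP_J$. Orthogonality of the $P_J$ and (7) give
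$$\Gamma\Gamma^*\preceq16\pi^2\eta^2\sum_J\Sigma_J\preceq16\pi^2\eta^2C_1h\,I=10^{-4}I.$$
The matrix $V_J=(Y-\Gamma)P_J(Y-\Gamma)^*$ has range in $\mathcal E_{z_J}$ and trace at most $3\nu|J|$. Moreover $\|\sum_JV_J-V'\|\le0.0201$.

These bounds hold for every choice of marked points. Choose each $z_J$ uniformly at random in $J\cap\Omega$, and let $\Phi_z$ be the expectation of $\sum_{J:\,z_J=z}V_J$. A point $z$ lies in at most $h$ arcs, and it is the marked point of $J$ with probability at most $2/(M|J|)$. This gives (ii). ∎

### C. Main results

*Proof of Theorem 1:* Let $N=\lceil220\tau\rceil$ and fix an $N$-grid. The sums $\sum\Phi_z$, with $\Phi_z\succeq0$ of range in $\mathcal E_z$, form a closed convex cone $\mathcal K\subset\mathcal C$. We claim that $I\in\mathcal K$.

Otherwise some Hermitian $\Pi$ has $\mathbf{Tr}\,\Pi>0$ and $\mathbf{Tr}(\Pi K)\le0$ for all $K\in\mathcal K$. Let $V'$ maximize $\mathbf{Tr}(\Pi V')$ over $V'\in\mathcal C$ with $V'\preceq I$, and call the maximum $s$. Then $s>0$. By (6) and Lemma 2, there is $K\in\mathcal K$ with $\|V'-K\|\le0.49$. The matrix $V'-K+0.49I$ belongs to $\mathcal C$ and is at most $0.98I$. Therefore
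$$s\le\mathbf{Tr}\big(\Pi(V'-K+0.49I)\big)\le0.98s,$$
a contradiction.

Apply the claim to the two grids $z^N=\pm1$, and let $Y_\pm$ be the block rows formed from the matrices $\Phi_z^{1/2}$. Lemma 3 gives $N_c\le2N\le450\tau$.

Finally, apply (F4) to the density (4) of a collection of duration $N_c$. The columns of the factor lie in $\mathcal E_z$, so they are the transforms of at most $m$ trajectories of duration $N_c$. Their gramians sum to $I$. Playing them in succession gives $N(V)\le mN_c$. The lower bounds follow from Proposition 1 and the definitions. ∎

For a single trajectory, we split a grid into subgrids. Each subgrid carries about half of the gramian that is still missing. After $O(h)$ rounds, the remainder is small enough to be placed at slightly wrong frequencies, and Lemma 4 repairs the error.

*Proof of Theorem 2:* The lower bound is in Proposition 1, and $\kappa<\infty$ by Theorem 1. Take $M=\lceil C_2\nu h\rceil$, with $C_2$ so large that $\epsilon=6\nu h/M$ satisfies $44\sqrt\epsilon\le1/16$. Lemmas 6(ii) and 1 give the following statement.

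$(*)$ For every $V'\in\mathcal C$ with $\frac14I\preceq V'\preceq I$ and every $M$-grid, there are $a_z\in\mathcal E_z$ on that grid with $\|a_z\|^2\le\epsilon$ and $\|\sum a_za_z^*-V'\|\le1/8$.

Let $q=C_3h$, where $C_3\ge2$ is an integer chosen below, and let $N=(q+1)M$. Split an arbitrary $N$-grid into $M$-grids $\Omega_0,\dots,\Omega_q$.

Start with $V_0=I$. Suppose $t<q$, $V_t\in\mathcal C$ and $\|V_t-I\|\le1/4$. Apply $(*)$ to $V_t-I/2$ on $\Omega_t$, and put
$$G_t=\sum_{z\in\Omega_t}a_za_z^*,\qquad V_{t+1}=2(V_t-G_t).$$
Then $\|V_{t+1}-I\|\le1/4$. So $V_{t+1}$ is positive definite, and it satisfies the linear equation defining $\mathcal C$. After $q$ steps,
$$I=\sum_{t<q}2^{-t}G_t+2^{1-q}\,(V_q/2).$$
Decompose $V_q/2$ on $\Omega_q$ by Lemma 6(i).

Let $Y$ have the columns $2^{-t/2}a_z$ for $z\in\Omega_t$, $t<q$, and $2^{(1-q)/2}a_z$ for $z\in\Omega_q$. Let $D$ list the $N$-grid in the same order. Then $YY^*=I$, and each column has squared norm at most $\max(\epsilon,2^{1-q})\le1/5$.

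The only nonzero columns of $EYD-FY$ are $2^{(1-q)/2}(z-\zeta(z))Ea_z$ for $z\in\Omega_q$. Since $\sum_{z\in\Omega_q}a_za_z^*\preceq I$,
$$N\|EYD-FY\|\le(q+1)M\,2^{(1-q)/2}\,\frac{8\pi m}{\nu}\le16\pi C_2(q+1)\,2^{(1-q)/2}\,mh.$$
As $mh\le4^h$, a universal choice of $C_3$ makes this at most $1/250$. So Lemma 4 applies.

Doing this on both grids $z^N=\pm1$ supplies the hypotheses of Lemma 3, with distinct diagonal entries. Hence
$$N(V)\le2N=O(\nu h^2)=O(\kappa\log^42m).\qquad∎$$

*Proof of Theorem 3:* Let $N=\lceil C_4\kappa/\varepsilon^2\rceil$, with $C_4$ large. Recall that $\tau\le\kappa$. Apply Lemma 2 to an optimal density on the grid $z^N=1$, and then Lemma 1 with $\epsilon=2\kappa/N$. We obtain $a_z\in\mathcal E_z$ such that $G=\sum a_za_z^*$ satisfies $\|G-I\|=O(\sqrt{\kappa/N})$. The periodic trajectory $v_k=N^{-1/2}\sum z^ka_z$ has gramian $G$ over one period.

Let $\phi_k=\sin(\pi k/2N)$ for $0\le k\le2N$, and $\phi_k=0$ otherwise. Since $\phi_k^2+\phi_{k+N}^2=1$ for $0\le k<N$, the sequence $\phi_kv_k$ has gramian $G$. Its error in the dynamics is
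$$e_k=\phi_{k+1}Ev_{k+1}-\phi_kFv_k=(\phi_{k+1}-\phi_k)Fv_k,$$
so $\|\Lambda(\mathbf e)\|=O(N^{-2})$.

Let $L=N_c\le450\kappa$, and let $K_l$ be the coefficients of the density (4) for a collection of duration $L$. They vanish for $l\ge L$ and satisfy (5) with $t=L$. Therefore
$$g_k=\sum_{l=0}^{L-1}K_lE^*e_{k-1-l}$$
satisfies $Eg_{k+1}-Fg_k=e_k$. For a unit vector $y$, the Cauchy–Schwarz inequality gives
$$\sum_k|y^*g_k|^2\le L\,\|\Lambda(\mathbf e)\|\sum_{l\ge0}\|K_l^*y\|^2\le L^2\|\Lambda(\mathbf e)\|=O(\kappa^2/N^2).$$
So $\phi_kv_k-g_k$ is a trajectory of duration $2N+L$ whose gramian is within $O(\sqrt{\kappa/N})$ of $I$. This is at most $\varepsilon$ when $C_4$ is large. ∎

## References

[1] S. You, A. Gattami, and J. C. Doyle, "Primal robustness and semidefinite cones," arXiv:1503.07561, 2015.

[2] T. T. Georgiou, "The structure of state covariances and its relation to the power spectrum of the input," *IEEE Trans. Automat. Control*, vol. 47, 2002.

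[3] A. Steinhardt and J. Makhoul, "On the autocorrelation of finite-length sequences," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[4] A. Steinhardt, "Correlation matching by finite length sequences," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, 1988.

[5] B. Alkire and L. Vandenberghe, "Convex optimization problems involving finite autocorrelation sequences," *Math. Program.*, vol. 93, 2002.

[6] A. Lindquist and G. Picci, "The circulant rational covariance extension problem: The complete solution," arXiv:1208.6286, 2012.

[7] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[8] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[9] M. Bownik, "Selector form of Weaver's conjecture and frame sparsification," arXiv:2405.18235, 2024.

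[10] M. Idel and M. M. Wolf, "Sinkhorn normal form for unitary matrices," *Linear Algebra Appl.*, vol. 471, 2015; arXiv:1408.5728.

[11] G. C. Goodwin and R. L. Payne, *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press, 1977.

[12] M. Argerami, "The matricial range of $E_{21}$," arXiv:1710.08622, 2017.

[13] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[14] L. Ephremidze and E. Lagvilava, "Spectral factorization of rank-deficient polynomial matrix-functions," arXiv:1008.3122, 2010.

[15] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, vol. 144, 2016.
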